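# Aligning Hyperbolic Representations without Activations: a Cube-Root Law for Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport (OT) methods align two hyperbolic embeddings by fitting a map to the gyrobarycenter mapping of a coupling. The simplest such map is the hyperbolic linear layer. In Euclidean space, stacking linear layers gains nothing. We ask what it gains on the Poincaré ball. We prove that, at unrestricted width, the number of hyperbolic linear layers needed to align $n$ pairs of points in dimension $d$ is $(6nd)^{1/3}+O(d)$. The upper bound holds for all data with distinct sources, and the lower bound holds for almost all targets. We also determine the worst-case depth at every width, up to absolute constants. Finally, for $d\ge2$, compositions of the closed-form maps between wrapped Gaussians approximate every orientation-preserving diffeomorphism of the ball. None of these networks uses an activation function.

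## 1 Introduction

Hyperbolic embeddings represent hierarchical data in few dimensions [15]. Comparing two of them, for instance two ontologies, requires a map from one to the other. OT supplies a coupling between the samples, and a hyperbolic neural network (HNN) [7] can supply the map [2].

Hoyos-Idrobo [9] extends OT-based mapping estimation [17] to the Poincaré ball. His method fits a map to the gyrobarycenter mapping of the coupling. His analysis treats one hyperbolic linear layer, and relates it to a closed-form map between wrapped Gaussians, the W-linear map. To make the fitting error small, he turns to deep networks with activations.

We study the family that lies between these two choices: *which alignments can a stack of hyperbolic linear layers perform, and how many layers does it need?* The Euclidean question is empty, because a stack of affine maps is affine and fits only $d+1$ generic pairs. The hyperbolic answer is different at every negative curvature, however small.

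**Our contributions.**

- We determine the depth needed to align $n$ pairs in dimension $d$. It is $(6nd)^{1/3}$, up to an additive $O(d)$ (Theorem 1 and Corollary 1). In particular, width cannot replace depth.
- At width $w\ge d$, we show that the worst-case depth has order $d+(nd)^{1/3}+nd/w^2$ (Theorem 2).
- We show that W-linear maps generate a dense subgroup of the orientation-preserving diffeomorphisms (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm, and $[n]=\{1,\dots,n\}$. SPD means symmetric positive definite. We set $\sigma(r)=\sinh(r)/r$ and $h(r)=r\coth r$, both equal to $1$ at $r=0$. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants. "Almost every" refers to Lebesgue measure.

## 2 Background

### 2.1 Optimal transport

**Gyrobarycenter mapping (GM).** Let $x^{\mathrm s}_1,\dots,x^{\mathrm s}_n$ be distinct source points in the Poincaré ball, and let $M$ couple them with a target sample. The GM $B_M$ sends $x_i^{\mathrm s}$ to the gyrobarycenter of the targets, weighted by row $i$ of $M$ [9]. When $M$ is a normalized permutation matrix, it sends each source to its matched target.

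**Mapping estimation.** Hyperbolic mapping estimation (Hyp-ME) [9] minimizes

$$
\frac1n\sum_{i=1}^n \operatorname{dist}\big(T(x_i^{\mathrm s}),B_M(x_i^{\mathrm s})\big)+\omega\,\Omega(T)+\eta\,\big(\langle M,C\rangle-\epsilon H(M)\big)
\tag{1}
$$

over maps $T$ and couplings $M$. Here $\Omega$ is a regularizer, $C$ is the cost matrix and $H$ is the entropy. We call the first term the fitting term.

### 2.2 Learning in hyperbolic spaces

**Linear HNNs.** Let $\mathbb B^m$ be the Poincaré ball of radius one in $\mathbb R^m$, with Möbius addition $\oplus$. Any other finite radius reduces to this one by scaling. As in [9], a *hyperbolic linear layer* is a map

$$
x\mapsto \mu\oplus W^{\otimes}x,\qquad W^{\otimes}x=\operatorname{Exp}_0(W\operatorname{Log}_0x),
$$

where the matrix $W$ may be rectangular. Let $\mathcal T(L,w)$ be the set of compositions $\mathbb B^d\to\mathbb B^d$ of at most $L$ such layers, through balls of dimension at most $w$. We call $L$ the depth and $w\ge d$ the width. We allow $w=\infty$.

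**The W-linear map.** This is the map

$$
x\mapsto\mu_2\oplus S^{\otimes}(-\mu_1\oplus x),\qquad S\text{ SPD}.
$$

It carries one wrapped Gaussian onto another [9], and it belongs to $\mathcal T(2,d)$. We use no optimality property of this map.

**Normal coordinates.** Put $u=2\operatorname{Log}_0x$. Möbius matrix multiplication becomes $u\mapsto Wu$. Left addition of $\mu$ is a hyperbolic translation, that is, a Lorentz boost of the hyperboloid [18]. Write $b=2\operatorname{Log}_0\mu=\beta e$ with $\|e\|=1$. The translation then becomes

$$
\tau_b=\Phi^{-1}\circ B_b\circ\Phi,\qquad \Phi(u)=\sigma(\|u\|)\,u,
\tag{2}
$$

$$
B_b(X)=X+\Big((\cosh\beta-1)\langle X,e\rangle+\sinh\beta\,\sqrt{1+\|X\|^2}\Big)e .
$$

Thus a layer is $u\mapsto\tau_b(Wu)$. The map $(b,u)\mapsto\tau_b(u)$ is smooth. For every matrix $O$ with orthonormal columns, Eq. (2) gives

$$
\tau_b(u)\in\operatorname{span}(b,u),\qquad \tau_{Ob}(Ou)=O\,\tau_b(u).
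\tag{3}
$$

## 3 Related work

**Expressivity of HNNs.** Layers that act only in the tangent space at the origin collapse to a Euclidean network, and a bias applied on the manifold interrupts this collapse [7, 1]. HNNs with activations are universal approximators [11]. They also admit memorization bounds, which depend on the aspect ratio of the data [10]. To our knowledge, the capacity obtained from the biases alone has not been determined.

**Networks without coordinatewise activations.** The closest work is that of Ganev, van Laarhoven and Walters on radial networks [8]. They use QR decompositions to show that each layer adds at most one useful dimension. Our lower bound adapts their compression. Their universality construction spends one layer on each ball of a cover. Similarly, Ni et al. [14] classify $n$ points with $O(n)$ narrow layer-normalization layers. Both constructions have depth linear in the number of balls or points. Our wide networks fit order $L^3/d$ points with $L$ layers, with the optimal leading constant.

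**Interpolation and arithmetic circuits.** For coordinatewise activations, the size needed to fit real labels is known up to constant factors [13, 20]. We follow the strategy of proving that a Jacobian has full rank and then rescaling the output, as in [13]. The new step is a recursion that uses almost every parameter, for every set of distinct sources.

For narrow networks we borrow three ideas: the block evaluation of polynomials of Paterson and Stockmeyer [16], the reuse of occupied registers of Ben-Or and Cleve [5], and the decomposition into shears and overshears of Andersén and Lempert [3].

## 4 Aligning with Stacked Linear Layers

### 4.1 Exact alignment

Define

$$
P(L,w)=\sum_{\ell=1}^{L}\binom{\min(\ell,w)+1}{2},
$$

with $P(L,w)=0$ if $L\le0$ or $w\le0$. For $w\ge L\geq1$, this equals $L(L+1)(L+2)/6$.

**Theorem 1 (Capacity).** *Let $d\ge1$ and $w\ge d$. Let $x_1^{\mathrm s},\dots,x_n^{\mathrm s}\in\mathbb B^d$ be distinct, and put*

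$$
\mathcal A=\big\{(T(x_1^{\mathrm s}),\dots,T(x_n^{\mathrm s})):T\in\mathcal T(L,w)\big\}.
$$

*(i) If $nd\le P(L-5d-9,\;w-d-3)$, then $\mathcal A=(\mathbb B^d)^n$.*

*(ii) If $nd>P(L+d,\;w+1)$, then the closure of $\mathcal A$ has measure zero.*

The proof is in Section A.2. The two conditions differ only by shifts of order $d$ in depth and width. Since $L^3\le6P(L,\infty)\le(L+1)^3$, we obtain our main result.

**Corollary 1 (Cube-root law).** *Fix $n$ distinct sources in $\mathbb B^d$. Any $n$ targets can be fitted exactly by a linear HNN of depth at most*

$$
(6nd)^{1/3}+5d+10 .
$$

*For almost every choice of targets, an exact fit requires depth at least*

$$
(6nd)^{1/3}-d-1,
$$

*whatever the width. The same lower bound holds for fitting to arbitrary accuracy.*

The exponent has a simple source. By Eq. (3), each layer opens at most one new dimension. Layer $\ell$ therefore sees about $\ell$ dimensions and has about $\ell^2/2$ effective parameters. These sum to $L^3/6$, and Theorem 1(i) shows that almost all of them can be used.

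For example, the English–French task in [9] has $n=14278$ and $d=10$. For generic data of that size, the least depth lies between $84$ and $154$.

**Consequence for Hyp-ME.** Take $\omega=0$ and $\eta>0$ in Eq. (1). At the first depth in Corollary 1, the fitting term can be made zero for every coupling. Minimizing over $T$ then leaves exactly the regularized OT problem. Below the second depth, consider almost any target sample of size $n$. The fitting term then has a positive infimum for each of the $n!$ permutation couplings.

### 4.2 Analysis: narrow networks

Theorem 1(i) needs $w\ge d+4$. The next result covers every width. Let $L^*(n,d,w)$ be the least $L$ such that any $n$ distinct sources can be sent, in order, to any $n$ distinct targets by a map in $\mathcal T(L,w)$.

**Theorem 2 (Depth at every width).** *For $n\ge d\ge2$ and $w\ge d$,*

$$
L^*(n,d,w)\asymp d+(nd)^{1/3}+\frac{nd}{w^2}.
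$$

*Moreover, every such alignment is realized by a composition of at most $C(d+n/d)$ W-linear maps, where $C$ is an absolute constant.*

The proof is in Section A.3. Taking $w=d$ in the lower bound shows that the number of W-linear maps has the optimal order.

**Link with wrapped Gaussians.** Compositions of linear Monge maps between Euclidean Gaussians stay in the affine group. Their hyperbolic counterparts stay in no finite-dimensional family.

**Theorem 3 (Density).** *Let $d\ge2$. Every smooth orientation-preserving diffeomorphism of $\mathbb B^d$ is a limit of compositions of W-linear maps, uniformly on compact subsets of the ball.*

The proof is in Section A.4. The number of factors cannot be bounded: by Theorem 1(ii), no fixed depth is universal, even at unrestricted width.

## 5 Discussion

Hyperbolic linear layers can reproduce any gyrobarycenter mapping on the source sample, and we have determined the depth that this takes. Curvature supplies all the nonlinearity.

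These results concern representation only. Our weights come from limits, and we give no bound on their size or precision. We make no claim about training or generalization. The constructions use the left bias of [9], and we have not treated the right bias of [7]. Two questions remain open: the depth needed when the weights are bounded, and the exact additive term in Corollary 1.

## A Supplementary Material: Proofs

We work in normal coordinates and denote the sources by $u_1,\dots,u_n\in\mathbb R^d$.

### A.1 Limits of Möbius operations

A *word of length $k$* is a map

$$
A_k\circ\tau_{b_k}\circ A_{k-1}\circ\cdots\circ\tau_{b_1}\circ A_0
$$

with linear maps $A_i$. It is a linear HNN of depth $k+1$. We let the $A_i$ and $b_i$ depend continuously on a parameter $\theta$ in a compact set.

A family of maps $F_\theta$ has *cost $k$* if it is a limit of words of length at most $k$. Convergence is uniform in $\theta$ and locally uniform in the input. Linear maps have cost zero, costs add under composition, and taking a further limit does not increase the cost. The same rules hold under a bound on the width.

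A word is *proper* if its matrices are all $d\times d$ and the product of their determinants is positive. Composition and conjugation by invertible matrices preserve this property.

**Lemma 1.** *A proper word of length $k$ is a composition of at most $k+5$ W-linear maps.*

*Proof.* Write $A_0=O_0S_0$ with $O_0$ orthogonal and $S_0$ SPD. Move $O_0$ through $\tau_{b_1}$ using Eq. (3), decompose $A_1O_0$ in the same way, and continue. The word becomes

$$
A\,\tau_{b'_k}S_{k-1}\cdots\tau_{b'_1}S_0,\qquad \det A>0 .
$$

Each $\tau_{b}S$ is W-linear. By Ballantine's theorem [4], a real matrix with positive determinant is a product of five SPD matrices. ∎

In the next two lemmas we write $u=(\xi,y)\in\mathbb R\times\mathbb R^{m-1}$ with $m\ge2$, and we use width $m$.

**Lemma 2 (Basic maps).**

*(a) Affine maps have cost $1$.*

*(b) The map $G_\beta(\xi,y)=\big(\xi+\beta,\ \frac{\sigma(\xi)}{\sigma(\xi+\beta)}\,y\big)$ has cost $1$.*

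*(c) For symmetric $Q$, the map $H_Q(\xi,y)=(\xi+y^\top Qy,\ y)$ has cost $2$.*

*(d) Let $Q\succeq0$. Suppose that $F$ has cost $k$ and that one $y$-coordinate of its output is identically $1$. Then $H_Q\circ F$ has cost $k+1$.*

*The affine map and $Q$ may depend continuously on $\theta$. For $m=d$, the words in (b) and (c) are proper. So are those in (a) when the determinant is positive.*

*Proof.* (a) Since $\tau_0(u)=u$ and $\tau_b(0)=b$, we have $\varepsilon^{-1}\tau_{\varepsilon c}(\varepsilon Au)\to Au+c$ as $\varepsilon\to0$.

(b) The map $\tau_{\beta e_1}$ sends $(\xi,0)$ to $(\xi+\beta,0)$. Along this axis, $\Phi$ multiplies transverse vectors by $\sigma(\xi)$, the boost leaves them unchanged, and $\Phi^{-1}$ divides them by $\sigma(\xi+\beta)$. Hence $D^{-1}\tau_{\beta e_1}D\to G_\beta$ for $D=\operatorname{diag}(1,\varepsilon I)$.

(c) Consider $\tau_{\varepsilon\beta e_1}(\varepsilon\xi,y)$. To first order in $\varepsilon$, the map $\Phi$ multiplies the first coordinate by $\sigma(\|y\|)$. The boost then adds $\varepsilon\beta\cosh\|y\|$, and $\Phi^{-1}$ divides by $\sigma(\|y\|)$. Thus

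$$
\tau_{\varepsilon\beta e_1}(\varepsilon\xi,y)=\big(\varepsilon(\xi+\beta h(\|y\|))+O(\varepsilon^2),\ y+O(\varepsilon)\big).
$$

Conjugating by $\operatorname{diag}(\varepsilon,A)$, with $A$ invertible, shows that

$$
(\xi,y)\mapsto(\xi+\beta h(\|Ay\|),\,y)
\tag{4}
$$

has cost $1$. For $Q\succeq0$, take $A=\delta(Q+\delta I)^{1/2}$. Since $h(r)=1+r^2/3+O(r^4)$,

$$
3\delta^{-2}h(\|Ay\|)=3\delta^{-2}+y^\top Qy+O(\delta).
\tag{5}
$$

For general $Q$, apply Eq. (4) to its positive and negative parts, with $\beta=\pm3\delta^{-2}$. The constants cancel, and we let $\delta\to0$.

(d) Apply Eq. (4) once. Remove the constant in Eq. (5) with a linear map, using the coordinate equal to $1$. Then let $\delta\to0$.

All the expansions are uniform on compact sets of inputs and parameters. Each approximant of $G_\beta$ or of Eq. (4) is a linear conjugate of a translation, so it is proper when $m=d$. ∎

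**Lemma 3 (Exponentials).** *The map $E_\lambda(\xi,y)=(\xi,e^{\lambda\xi}y)$ has cost $3$. For fixed real $\lambda_1,\dots,\lambda_K$, the map*

$$
(\xi,y)\mapsto\Big(\xi,\ y+\sum_{j=1}^Kc_je^{\lambda_j\xi}\Big)
$$

*has cost $2K+3$, where $c_j\in\mathbb R^{m-1}$ may depend continuously on $\theta$. For $m=d$, the words are proper.*

*Proof.* For $\lambda\neq0$, put

$$
A_R(\xi,y)=(\lambda\xi/2+R,\ y),\qquad A_R'(\xi,y)=(2(\xi+R)/\lambda,\ y).
$$

Their determinants have product one. The map $A_R'G_{-2R}A_R$ fixes $\xi$ and multiplies $y$ by $\sigma(R+\lambda\xi/2)/\sigma(R-\lambda\xi/2)$. This factor tends to $e^{\lambda\xi}$ as $R\to\infty$.

Conjugating the Euclidean translation $y\mapsto y+c_j$ by $E_{\lambda_j}$ adds $c_je^{\lambda_j\xi}$ to $y$. Compose these $K$ conjugates and merge adjacent maps $E_\lambda$. This leaves $K+1$ such maps, separated by Euclidean translations. Substitute the approximation above and merge adjacent affine maps. We are left with at most $K+1$ maps $G_\beta$ and $K+2$ affine maps. ∎

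The last lemma turns limits into exact fits.

**Lemma 4 (Exactness).** *Let $\theta$ range over the closed ball of center $v$ and radius $\rho>0$ in $\mathbb R^{nd}$. Suppose that $F_\theta$ has cost $k$ and that $(F_\theta(u_i))_{i\in[n]}=\theta$. Then every $v'$ with $\|v'-v\|\le\rho/2$ equals $(N(u_i))_{i\in[n]}$ for a word $N$ of length at most $k$. Width bounds and properness are retained.*

*Proof.* Choose an approximating word $N_\theta$ with $\|(N_\theta(u_i))_i-\theta\|\le\rho/2$ for all $\theta$. The continuous map $\theta\mapsto v'+\theta-(N_\theta(u_i))_i$ sends the ball to itself. A Brouwer fixed point gives the required word. ∎

### A.2 Proof of Theorem 1

**Proof of (i).** Put $J=L-4d-9$ and $k=w-d-3$. The hypothesis reads $nd\le P(J-d,k)$. Choose a linear form $\xi=\langle a,u\rangle$ that takes distinct values $\xi_1,\dots,\xi_n$ on the sources.

*Step 1: the recursion.* Choose $\lambda_1,\dots,\lambda_d$ linearly independent over $\mathbb Q$, and set $\lambda_{j+d}=2\lambda_j$. Let

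$$
I_j=\{i:\max(1,j-k)\le i<j\}.
$$

Fix $\kappa\ge0$. For $j\in[J]$, let $Q_j$ be a quadratic form in the variables $(z_i)_{i\in I_j}$. Define functions of $\xi$ by $z_j=e^{\lambda_j\xi}$ for $j\in[d]$, and by

$$
z_{j+d}=z_j^2+Q_j(z)+\kappa\sum_{i\in I_j}\big(z_i^2-z_{i+d}\big),\qquad j\in[J].
\tag{6}
$$

The right side involves only indices smaller than $j+d$. Put

$$
F_Q(u)=\big(z_o-e^{\lambda_o\xi}\big)_{o=J+1}^{J+d},\qquad \Psi_\kappa(Q)=(F_Q(u_i))_{i\in[n]}.
$$

If $Q=0$, induction gives $z_j=e^{\lambda_j\xi}$ for all $j$. Hence $\Psi_\kappa(0)=0$ for every $\kappa$.

*Step 2: the cost.* Suppose that $\kappa>0$ and $\|Q_j\|\le\kappa$ for all $j$. Lemma 3 produces the state $(\xi,1,z_1,\dots,z_d)$ from $(\xi,0,\dots,0)$ at cost $2d+5$.

The quadratic part of Eq. (6) is

$$
z_j^2+Q_j(z)+\kappa\sum_{i\in I_j}z_i^2,
$$

which is positive semidefinite. Lemma 2(d) writes it into a new coordinate at cost $1$. The rest of Eq. (6) is linear.

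Step $j$ stores $\xi$, the constant, the new coordinate, and the $z_i$ with $\max(1,j-k)\le i<j+d$. This takes at most $k+d+3=w$ coordinates. At the end, Lemma 3 subtracts the $d$ exponentials at cost $2d+3$. Thus $F_Q$ has width $w$ and cost $J+4d+8=L-1$.

*Step 3: the differential.* We show that $D\Psi_0(0)$ is onto. At $\kappa=0$ and $Q=0$, differentiating Eq. (6) gives

$$
\frac{\dot z_{j+d}}{z_{j+d}}=2\,\frac{\dot z_j}{z_j}+\frac{\dot Q_j(z)}{z_j^2}.
$$

Since $\dot z_j=0$ for $j\in[d]$, each output index $o$ satisfies

$$
\frac{\dot z_o}{z_o}=\sum_{\substack{j\in[J]\\ j\equiv o\ (\mathrm{mod}\ d)}}2^{(o-j)/d-1}\,\frac{\dot Q_j(z)}{z_j^2}.
$$

Different outputs therefore use disjoint sets of parameters. For output $o$, the right side is an arbitrary linear combination of the functions

$$
e^{(\lambda_p+\lambda_q-2\lambda_j)\xi},\qquad j\in[J],\quad j\equiv o,\quad p,q\in I_j,\quad p\le q .
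\tag{7}
$$

These exponents are distinct. Indeed, suppose that

$$
\lambda_p+\lambda_q+2\lambda_{j'}=\lambda_{p'}+\lambda_{q'}+2\lambda_j
$$

for two such triples with $j'<j$. Write $j=c+rd$ with $c\in[d]$, and expand both sides in $\lambda_1,\dots,\lambda_d$. The coefficient of $\lambda_c$ on the left is at most $2^{r-1}+2^{r-1}+2^r=2^{r+1}$. On the right it is at least $2^{r+1}$.

Equality forces $p,q\equiv c$ and $p',q'\not\equiv c$. The left side is then a rational multiple of $\lambda_c$ and the right side is not, a contradiction. So $j=j'$. Finally, $\lambda_p+\lambda_q$ determines $\{p,q\}$, by rational independence and because a sum of two powers of $2$ determines its summands.

Index $j$ contributes $\pi_j=\binom{\min(j-1,k)+1}{2}$ exponents, and $\pi_j$ is nondecreasing in $j$. Each residue class meets $\{J-d+1,\dots,J\}$. Therefore

$$
d\sum_{j\in[J],\ j\equiv o}\pi_j\ \ge\ \sum_{j=1}^{J-d+1}\pi_j=P(J-d,k)\ \ge\ nd .
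$$

So the list (7) contains at least $n$ distinct exponentials. By Rolle's theorem, a nonzero combination of $n$ of them has at most $n-1$ real zeros. Their values at $\xi_1,\dots,\xi_n$ thus span $\mathbb R^n$. Since $z_o>0$, the map $D\Psi_0(0)$ is onto.

*Step 4: conclusion.* The matrix $D\Psi_\kappa(0)$ is continuous in $\kappa$, so it is onto for some $\kappa>0$. Fix this $\kappa$. The implicit function theorem gives a continuous map $\theta\mapsto Q(\theta)$, defined on a small closed ball around $0$, with

$$
\Psi_\kappa(Q(\theta))=\theta,\qquad \|Q_j(\theta)\|\le\kappa .
$$

By Step 2 and Lemma 4, words of length at most $L-1$ and width $w$ realize all targets near $0$. Rescaling their last matrix realizes all of $\mathbb R^{nd}$. ∎

**Proof of (ii).** Append identity layers so that the depth is exactly $L$. We compress the hidden layers in order, following [8].

Suppose that layer $\ell<L$ has input dimension $m_{\ell-1}$, where $m_0=d$. Take a thin QR decomposition $[\,b\mid W\,]=OR$. The matrix $O$ has orthonormal columns, and $R$ is upper triangular with $m_\ell\le\min(m_{\ell-1}+1,w)$ rows. By Eq. (3), we may replace $[\,b\mid W\,]$ by $R$ and absorb $O$ into the next weight matrix.

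After this compression, $m_{\ell-1}+1\le\min(d+\ell,w+1)$ for every $\ell\in[L]$. Each hidden layer has at most $\binom{m_{\ell-1}+2}{2}$ free entries. The last layer has

$$
d(m_{L-1}+1)\le\binom{m_{L-1}+2}{2}+\binom d2
$$

entries. In total, there are at most

$$
\binom d2+\sum_{\ell=1}^L\binom{\min(d+\ell,w+1)+1}{2}\le P(L+d,w+1)<nd
$$

parameters. Only finitely many sequences $(m_\ell)$ occur.

By Eq. (2), the map from the parameters to the outputs is definable in the real field with exponentiation. This structure is o-minimal [19]. In an o-minimal structure, definable maps do not raise dimension, and a definable set has the same dimension as its closure [6, Ch. 4]. Hence the closure of $\mathcal A$ has dimension less than $nd$, and so has measure zero. ∎

### A.3 Proof of Theorem 2

At width $d$, no coordinate is free for intermediate results. We therefore use occupied coordinates and restore them afterwards.

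**Lemma 5.** *Let $d\ge2$ and $f(\xi)=\sum_{j=0}^{n-1}c_je^{j\xi}$, where $c_j\in\mathbb R^{d-1}$ depends continuously on $\theta$. Then $(\xi,y)\mapsto(\xi,y+f(\xi))$ has cost $O(d+n/d)$ with proper words. The implied constant is absolute.*

*Proof.* For $d\le4$, use Lemma 3. Otherwise, put $k=\lfloor(d-1)/4\rfloor\ge d/8$. Split the coordinates of $y$ into two blocks, each of size at least $2k$. It suffices to update one block while fixing the other.

Let $a$ consist of $2k$ coordinates of the block to be fixed, and put

$$
g(\xi)=\big((e^{p\xi})_{0\le p<k},\ (e^{qk\xi})_{0\le q<k}\big)\in\mathbb R^{2k}.
$$

Write each exponent as $j=rk^2+qk+p$. Each coordinate $f_i$ then has the form $f_i(\xi)=\Gamma_i(\xi,g(\xi))$, where

$$
\Gamma_i(\xi,a)=\sum_{0\le r<\lceil n/k^2\rceil}e^{rk^2\xi}\,Q_{i,r}(a).
$$

Here the $Q_{i,r}$ are quadratic forms, depending linearly on the $c_j$.

Apply $E_\lambda$, add $Q(a)$ to $y_i$, and apply $E_{-\lambda}$. The net effect is to add $e^{\lambda\xi}Q(a)$ to $y_i$, and the cost is $8$ by Lemmas 2(c) and 3. We can thus add any fixed multiple of $\Gamma(\xi,a)$ to the block being updated, at cost at most $8d\lceil n/k^2\rceil$. By Lemma 3, we can add a fixed multiple of $g(\xi)$ to $a$ at cost at most $4k+3$.

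Now move the auxiliary coordinates through the values $a$, $a+g$, $a-g$ and back to $a$. At the first three values, add $\Gamma$ with weights $-1$, $\frac12$ and $\frac12$. Since $\Gamma$ is quadratic in $a$, the total added is

$$
-\Gamma(\xi,a)+\tfrac12\Gamma(\xi,a+g)+\tfrac12\Gamma(\xi,a-g)=\Gamma(\xi,g).
$$

This is the required update. Its cost is $O(d+dn/k^2)=O(d+n/d)$. ∎

**Upper bound at width $d$.** Let $v=(v_1,\dots,v_n)$ be distinct targets. Choose orthonormal coordinates in which the sources have distinct first coordinates and the targets have distinct second coordinates. Let $\theta=(\theta_1,\dots,\theta_n)$ range over a closed ball around $v$ on which the second coordinates stay distinct.

By Vandermonde interpolation, a map from Lemma 5 sends each $u_i$ to $(u_{i,1},\theta_{i,2},\dots,\theta_{i,d})$. A second such map, controlled by the second coordinate, changes $u_{i,1}$ to $\theta_{i,1}$. The coefficients are continuous in $\theta$.

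Lemma 4 now gives a proper word of length $O(d+n/d)$ that sends each $u_i$ to $v_i$. Lemma 1 writes it as a composition of $O(d+n/d)$ W-linear maps.

**Upper bound at width $w$.** If $w<2d+6$, then $w\le5d$ and $n/d\le25nd/w^2$. The preceding construction therefore suffices.

If $w\ge2d+6$, then $k=w-d-3\ge w/2$. Moreover,

$$
P(J,k)\ge\frac J4\min(J/2,k)^2 .
$$

So $P(J,k)\ge nd$ as soon as $J\ge(16nd)^{1/3}+16nd/w^2$. Theorem 1(i) gives depth $J+5d+9$.

**Lower bound.** Put $L=L^*(n,d,w)$. Take sources on a line through the origin, and targets that span $\mathbb R^d$. By Eq. (3), the images of the sources span at most $\ell+1$ dimensions after $\ell$ layers. Hence $L\ge d-1\ge1$.

Tuples of distinct targets have full measure, so Theorem 1(ii) gives

$$
nd\le P(L+d,w+1)\le\min\Big\{\frac{(L+d+1)^3}{6},\ (L+d)\binom{w+2}{2}\Big\}.
$$

Since $L+d+1\le4L$, the depth is at least an absolute constant times each of $d$, $(nd)^{1/3}$ and $nd/w^2$. ∎

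### A.4 Proof of Theorem 3

Let $\mathcal G$ be the set of locally uniform limits of proper words. It is closed under composition, locally uniform limits and orthogonal conjugation. It contains the affine maps of positive determinant. By Lemma 1, it suffices to show that $\mathcal G$ contains every smooth orientation-preserving diffeomorphism of $\mathbb R^d$.

*Step 1: shears and overshears.* By Lemma 3 and the Weierstrass theorem in the variable $e^\xi$, the set $\mathcal G$ contains the shear $(\xi,y)\mapsto(\xi,y+f(\xi))$ for every continuous $f$.

Next, consider the continuous scalar functions $f$ for which the overshear $(\xi,y)\mapsto(\xi,e^{f(\xi)}y)$ lies in $\mathcal G$. They are closed under sums and locally uniform limits. Composing $G_\beta$ with affine changes of $\xi$ shows that they include

$$
\log\sigma(\lambda\xi+\alpha)-\log\sigma(\lambda\xi+\alpha+\beta),\qquad\lambda\ne0 .
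$$

Take $\beta=-c/N$, add $N$ copies, and let $N\to\infty$. We obtain $c\,\varphi(\lambda\xi+\alpha)$ for every real $c$, where

$$
\varphi(r)=(\log\sigma)'(r)=\coth r-1/r .
$$

The case $\lambda=0$ follows by a limit. For any continuous nonpolynomial $\varphi$, these functions span a dense subspace of $C(\mathbb R)$ for locally uniform convergence [12]. Thus $\mathcal G$ contains all overshears.

*Step 2: polynomial vector fields.* For a unit vector $a$, put $\xi=\langle a,u\rangle$ and $y=u-\xi a$. By Step 1, the flows of the fields

$$
\xi^ke\quad(k\ge0,\ e\perp a),\qquad \xi^{k-1}y\quad(k\ge1)
\tag{8}
$$

lie in $\mathcal G$ for all real times. As $a$ varies, these fields span the homogeneous polynomial fields of degree $k$. This is a real form of the decomposition in [3], and we include a proof.

On homogeneous polynomials of a given degree, use the inner product $(f,g)=f(\partial)g$, extended componentwise to vector fields. Then $(\xi^k,g)=k!\,g(a)$, and multiplication by a coordinate is adjoint to the corresponding partial derivative.

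Let $V$ be homogeneous of degree $k$ and orthogonal to the fields (8). The first family shows that $V(a)$ is parallel to $a$ for every $a$. Since $d\ge2$, it follows that $V(u)=g(u)u$ for a homogeneous polynomial $g$, and that $V=0$ if $k=0$. For $k\ge1$, the second family gives

$$
0=(gu,\ \xi^{k-1}y)=\big(g,\ \operatorname{div}(\xi^{k-1}y)\big)=(d-1)(k-1)!\,g(a).
$$

Hence $V=0$.

*Step 3: flows.* Let $F$ be a smooth orientation-preserving diffeomorphism. After an affine change, we may assume that $F(0)=0$ and $DF(0)=I$. The isotopy $F_t(u)=F(tu)/t$ joins the identity to $F$. It is the flow of a smooth time-dependent field $V_t$, for $0\le t\le1$.

Fix a compact set $K$. Choose a closed ball $B$ containing the unit neighborhood of all trajectories that start in $K$. Approximate $V$ within $\varepsilon$ on $[0,1]\times B$ by a polynomial field. By Step 2, this field is a finite sum $\sum_j\chi_j(t)X_j(u)$, with polynomials $\chi_j$ and fields $X_j$ from (8).

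Compose the flows of the $X_j$ for times $\delta\chi_j(t)$. The result lies in $\mathcal G$. Uniformly on $B$, it differs from $u+\delta V_t(u)$ by at most $\delta\varepsilon+C_\varepsilon\delta^2$.

Now compose these steps for $t=0,\delta,\dots,1-\delta$, where $1/\delta$ is an integer. Apply the discrete Grönwall inequality with the Lipschitz constant of $V$ on $B$. For small $\varepsilon$, and then small $\delta$, the iterates stay in $B$. The final error on $K$ is at most $C\varepsilon+C'_\varepsilon\delta$, with $C$ independent of $\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ shows that $F\in\mathcal G$. ∎
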